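# How Accurate Can Binary Training Be with Batch Normalization?

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch Normalization (BatchNorm) is thought to help Binary Neural Networks (BNNs) by rescaling their gradients, a job that a constant could also do. We show that this account cannot be extended from initialization to the end of training. BatchNorm makes the gradient orthogonal to the binary weights, and this puts a ceiling on long-run accuracy. For a neuron learning a Gaussian halfspace we compute the ceiling exactly. It does not depend on the loss, the straight-through estimator, the batch size or the initialization. If the best binary weights have a small error OPT, the worst-case error with BatchNorm is about $0.47\sqrt{\mathrm{OPT}}$, and this is sharp. On the same targets, centering with a fixed scale finds the best binary weights.

## 1 Introduction

BNNs are trained by accumulating gradients in real latent weights, whose signs are used in the forward pass (Courbariaux et al., 2015). Almost all of them include BatchNorm (Ioffe and Szegedy, 2015). Sari et al. (2019) explain this by computing the gradient variance at initialization. They conclude that BatchNorm lets training converge by preventing gradient explosion, that the variance of the initial weights is immaterial, and that centering with a fixed scale can replace BatchNorm. We ask how much of this survives training.

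Binary weights are known to oscillate. Anderson and Berg (2018) and Nagel et al. (2022) observe in linear regression that an oscillating weight matches its target on average, and we reuse this balance argument. Bai et al. (2019) characterize the points where training rests. Long et al. (2023) prove oscillation in a Gaussian teacher model with population gradients, and show that the optimum recurs if the teacher is close enough to binary. Eamaz (2026) bounds the average cost of flips in terms of the grid spacing. Ichikawa et al. (2025) derive a diffusion limit for quantized linear regression, and reduce it to an ordinary differential equation under an isotropy assumption. Gongyo and Ishikawa (2022) argue that estimators which break scale invariance help convergence. We know of no earlier accuracy lower bound that holds across losses and estimators, or that identifies BatchNorm as its cause.

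Our results are as follows: i) in any network, a normalized neuron can stop flipping only if its accumulated gradient stays bounded; ii) for Gaussian halfspaces, a broad class of methods with BatchNorm obeys one explicit ceiling, whose worst case is an error of order $\sqrt{\mathrm{OPT}}$, or $4/5$ of the optimal correlation; iii) in high dimension the ceiling is attained, whatever the initial variance; iv) a fixed scale escapes it.

## 2 Preliminaries

Consider a neuron with latent weights $w\in\mathbb R^K$ and binary weights $u=\operatorname{sign}(w)\in\{\pm1\}^K$. The rows of $X\in\mathbb R^{B\times K}$ are its inputs on a mini-batch, and $s=Xu/\sqrt K$. Let $\hat\mu$ and $\hat\sigma>0$ be the mean and standard deviation of the entries of $s$. BatchNorm outputs $z_b=\gamma\hat s_b+\beta$, where $\hat s_b=(s_b-\hat\mu)/\hat\sigma$. As in Sari et al. (2019), no constant is added to $\hat\sigma$.

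Let $q=-\partial\mathcal L/\partial z$, computed with any straight-through estimator. Then $\delta=-\partial\mathcal L/\partial s$ equals $(\gamma/\hat\sigma)\Pi q$, where $\Pi=I-\mathbf 1\mathbf 1^\top/B-\hat s\hat s^\top/B$. Training follows

$$w_{t+1}=w_t+\eta_tg_t,\qquad g_t=X_t^\top\delta_t/\sqrt K. \tag{1}$$

Since $\Pi s=0$,

$$\langle g_t,u_t\rangle=\langle\delta_t,s_t\rangle=0. \tag{2}$$

Except in Theorem 1, each step uses fresh inputs $x_b\sim N(0,I_K)$ with labels $y_b=\operatorname{sign}\langle v,x_b\rangle$. The teacher satisfies $\|v\|^2=K$ and $v\notin\{\pm1\}^K$. Put $\rho=\rho(u)=\langle v,u\rangle/K$. The least error of a classifier that sees only $\langle u,x\rangle$ is $\mathrm{err}=\pi^{-1}\arccos|\rho|$. Let $V=|v_k|$ for a uniform index $k$. The binary vector $\operatorname{sign}(v)$ is optimal, with

$$\rho^*=\mathbb EV<1,\qquad \mathrm{OPT}=\pi^{-1}\arccos\rho^*.$$

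We allow $\delta_t$ to be any function of $(s_t,y_t)$ and of the past that satisfies (2). This includes trained $\gamma,\beta$ and further layers above the neuron.

Let $e=(v-\rho u)/\sqrt{K(1-\rho^2)}$ and $\xi=Xe$, and let $P$ project onto $\{u,v\}^\perp$. Then $s$, $\xi$ and $XP$ are independent, and $y=\operatorname{sign}(\rho s+\sqrt{1-\rho^2}\,\xi)$. By (2), given the past,

$$\sqrt K\,g\ \overset{d}{=}\ \langle\xi,\delta\rangle\,e+\|\delta\|\,P\zeta, \tag{3}$$

where $\zeta\sim N(0,I_K)$ is independent of $(\xi,\delta)$. Writing $\mathbb E_t$ for the expectation given the past,

$$\mathbb E_tg_t=\frac{\kappa_t}{K}(v-\rho_tu_t),\qquad \kappa_t=\frac{\mathbb E_t\langle\xi_t,\delta_t\rangle}{\sqrt{1-\rho_t^2}}. \tag{4}$$

The loss, the estimator and the batch size thus enter the mean update only through a scalar.

Call a method *admissible* if:

- $\kappa_t\ge\kappa_0>0$ and $\mathbb E_t\|\delta_t\|^5\le C$ for some constants;
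- the rates $\eta_t>0$ are bounded, are determined by the past, and have infinite sum.

Positivity of $\kappa_t$ says that the mean update points toward the teacher, the usual requirement on an estimator (Yin et al., 2019).

The *standard method* has $\gamma=1$, $\beta=0$, $B\ge7$, the clipped estimator $\operatorname{sign}'(z)\approx\mathbf 1(|z|\le1)$, and $\mathcal L=\sum_b\ell(y_b\operatorname{sign}z_b)$ with $\ell'(1),\ell'(-1)<0$. The logistic, exponential and linear losses qualify.

**Lemma 1.** *For the standard method, $\mathbb E_t\|\delta_t\|^5$ is bounded, and $\kappa_t=\kappa(\rho_t)$ and $\mathbb E_t\|\delta_t\|^2=\nu^2(\rho_t)$ for continuous positive functions $\kappa,\nu$ on $[-1,1]$. The bound and the functions depend only on $\ell$ and $B$.*

The proof is in the Appendix.

## 3 Effect of BatchNorm

With real weights, (2) makes the Euclidean norm nondecreasing (Arora et al., 2019). With binary weights it acts on the $\ell_1$ norm, which can grow only through flips.

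**Theorem 1.** *Take a neuron followed by BatchNorm, in any network and with any data, trained by (1). Let $F_t$ be the set of weights that flip at step $t$. Then*

$$\Big\|\sum_{t<T}\eta_tg_t\Big\|_1\le2\|w_0\|_1+2\sum_{t<T}\eta_t\sum_{k\in F_t}|g_{tk}|.$$

**Proof of Theorem 1.** By (2), $\langle u_t,w_{t+1}\rangle=\|w_t\|_1$. Hence

$$\|w_{t+1}\|_1-\|w_t\|_1=2\sum_{k\in F_t}|w_{t+1,k}|\le2\eta_t\sum_{k\in F_t}|g_{tk}|.$$

Sum over $t$ and use $\|w_T-w_0\|_1\le\|w_T\|_1+\|w_0\|_1$. ∎

Without BatchNorm, a neuron can rest while a nonzero gradient pushes all its latent weights away from zero. Theorem 1 rules this out. We now compute the cost in accuracy.

Define the *ceiling* $c=c(V)$ as the positive root of

$$c^2=\mathbb E\min(V^2,cV). \tag{5}$$

The root is unique and at most $\rho^*$, because $\mathbb E\min(V^2/c,V)$ is continuous, is nonincreasing in $c$, and tends to $\rho^*$ as $c\to0$. Put $\lambda_t=\eta_t\kappa_t/K$ and $\Lambda_T=\sum_{t<T}\lambda_t$. A bar denotes the average over $t<T$ with weights $\lambda_t/\Lambda_T$.

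**Theorem 2.** *For every $K$, every teacher, every $w_0$ and every admissible method, almost surely*

$$\limsup_{T\to\infty}\overline{\rho^2}\le c^2,\qquad \liminf_{T\to\infty}\big(\overline{\mathrm{err}^2}\big)^{1/2}\ge\frac{\arccos c}{\pi}.$$

*The same holds when the latent weights are clipped to $[-1,1]$ after each step, provided $\sum\eta_t^2<\infty$.*

**Proof of Theorem 2.** Reflect and reorder the coordinates so that $v_1\ge\dots\ge v_K\ge0$. The value of $\operatorname{sign}(0)$ will play no role. By (4),

$$w_T=w_0+\sum_{t<T}\lambda_t(v-\rho_tu_t)+M_T, \tag{6}$$

where $M$ is a martingale. By (3) its increments have conditional variance $O(\eta_t^2)$. The series $\sum_t\eta_t^2/(1+\sum_{j\le t}\eta_j)^2$ converges, so martingale convergence and Kronecker's lemma give $M_T=o(\Lambda_T)$ almost surely. The $\lambda_t$ are bounded, since $|\rho_t|\le\rho^*<1$.

The main step is to show that no latent weight escapes in the wrong direction:

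$$\liminf_T\,w_{Tk}/\Lambda_T\ge0\quad\text{for every }k. \tag{7}$$

Take any sequence of horizons $T\to\infty$. Let step $t$ occupy the interval $[\Lambda_t/\Lambda_T,\Lambda_{t+1}/\Lambda_T)$, and let $A_u(\tau)$ be the time spent at the binary vector $u$ up to $\tau\in[0,1]$. These functions are 1-Lipschitz, so they converge uniformly along a subsequence. For almost every $\tau$, the derivatives of the limits form a probability distribution $p$ on $\{\pm1\}^K$.

By (6), the path $w/\Lambda_T$ converges uniformly to a Lipschitz path $W$ with $W(0)=0$. For almost every $\tau$:

- (a) $\dot W_k=v_k-\mathbb E_p[\rho u_k]$;
- (b) if $W_k\ne0$, then $u_k=\operatorname{sign}W_k$ with $p$-probability one;
- (c) if $W_k=0$, then $\dot W_k=0$.

Here (b) follows from uniform convergence, and (c) holds almost everywhere for any Lipschitz function.

Fix such a $\tau$. Let $Z=\{k:W_k=0\}$ and $f=|Z|/K$, and suppose $f<1$. By (b), $\rho=d+h$, where

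$$d=\frac1K\sum_{k\notin Z}v_k\operatorname{sign}W_k,\qquad h=\frac1K\sum_{k\in Z}v_ku_k.$$

Put $n=K^{-1}\sum_{k\in Z}v_k^2$. Then (a) and (c) give $\mathbb E_p[\rho h]=n$, and Cauchy–Schwarz gives $h^2\le fn$. Therefore

$$fd\,\mathbb E_ph=f(n-\mathbb E_ph^2)\ge(1-f)fn\ge(1-f)(\mathbb E_ph)^2.$$

So $\mathbb E_ph$ lies between $0$ and $fd/(1-f)$, and

$$\mathbb E_p\rho\ge\min\{0,\ d/(1-f)\}. \tag{8}$$

We show $W_k\ge0$ by induction on $k$. Suppose that $W_1,\dots,W_{k-1}$ are never negative. At a time when $W_k<0$ we have $f<1$, and $d/(1-f)$ is the average of $v_j\operatorname{sign}W_j$ over $j\notin Z$. Each of these terms is at least $-v_k$. By (a), (b) and (8), $\dot W_k=v_k+\mathbb E_p\rho\ge0$ almost everywhere on $\{W_k<0\}$. Since $W_k(0)=0$, it never becomes negative. This proves (7).

Let $r=(\overline{\rho^2})^{1/2}$. By (6) and (7),

$$\overline{\rho u_k}\le v_k+o(1). \tag{9}$$

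Also $\overline{\rho u_k}\le r$. Hence

$$r^2=\frac1K\sum_kv_k\,\overline{\rho u_k}\le\mathbb E\min(V^2,rV)+o(1),$$

which gives $\limsup r\le c$. The error bound follows from Jensen's inequality, since $x\mapsto\cos^2\sqrt x$ is convex and decreasing on $[0,\pi^2/4]$.

Now suppose that the weights are clipped and $\sum\eta_t^2<\infty$. Then $M_T$ converges and $\lambda_t\to0$. Repeat the argument without rescaling, on windows of fixed length $L$ in the clock $\Lambda$ that end at steps $T\to\infty$. Clipping does not increase the oscillation of a path over an interval, so Lipschitz limits $W$ exist again. They satisfy (b) and (c). They satisfy (a) where $|W_k|<1$, and (a) with $\ge$ where $W_k=-1$. In particular (8) holds.

While $W_1<1$ we have $\dot W_1\ge v_1-\rho^*>0$, so $W_1$ is positive after a bounded time. From then on, one term of the average $d/(1-f)$ is nonnegative, and the induction step improves to $\dot W_k\ge v_k/K$ on $\{W_k<0\}$. For $L$ large enough, every limit therefore ends with $W_k\ge0$ whenever $v_k>0$. These coordinates are clipped at $-1$ only finitely often. Clipping at $+1$ only lowers a weight, so (9) holds for them. The rest is unchanged. ∎

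We next find the worst teacher for each value of OPT. For $0<D<1$ put

$$c_D=\sqrt{\frac{(1-D)(3+D)}3},\qquad p_D=\frac{(1+D)^2}{3+D}.$$

Let $V_D$ equal $c_D/(1+D)$ with probability $p_D$, and $c_D/(1-D)$ otherwise. For rational $D$ this law is realized in every dimension $K$ for which $p_DK$ is an integer.

**Theorem 3.** *We have $\mathbb EV_D^2=1$, $c(V_D)=c_D$ and*

$$\mathbb EV_D=c_D\,\frac{3+2D}{3+D}.$$

*The last quantity decreases from 1 to 0 as $D$ runs over $(0,1)$. Every $V\ge0$ with $\mathbb EV^2=1$ and $\mathbb EV=\mathbb EV_D$ satisfies $c(V)\ge c_D$.*

**Proof of Theorem 3.** The three identities follow by substituting $1-p_D=(1-D)(2+D)/(3+D)$. They give

$$1-(\mathbb EV_D)^2=\frac{4D^2(2+D)}{3(3+D)},\qquad 1-c_D^2=\frac{D(2+D)}3, \tag{10}$$

and both expressions increase from 0 to 1.

For a general $V$, write $c=c(V)=c_{D'}$ and $d^2=\mathbb E(V-c)^2=1-2c\rho^*+c^2$. By (5) and Cauchy–Schwarz,

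$$2c^2=\mathbb E\big[V(V+c-|V-c|)\big]\ge1+c\rho^*-d.$$

Substituting $2c\rho^*=1+c^2-d^2$ gives $(1+d)^2\ge4-3c^2=(1+D')^2$. Hence

$$\rho^*\le\frac{1+c^2-D'^2}{2c}=\mathbb EV_{D'}.$$

If $\rho^*=\mathbb EV_D$, then $D'\le D$, and so $c\ge c_D$. ∎

The two ends of this family give the announced bounds. i) As $D\to0$, (10) shows that

$$\frac{\arccos c_D}{\pi}=(1+o(1))\sqrt{\frac{\mathrm{OPT}}{\sqrt2\,\pi}}\approx0.47\sqrt{\mathrm{OPT}}. \tag{11}$$

No admissible method therefore keeps its long-run root-mean-square error within a constant factor of OPT. ii) The ratio $c/\rho^*$ always exceeds $4/5$, and tends to $4/5$ for $V_D$ as $D\to1$.

## 4 BatchNorm and Initialization

Theorem 2 says that no initialization beats the ceiling. We now show that in high dimension the ceiling is attained for any initial variance, and that (11) describes individual iterates.

Let $K\to\infty$, with the law of $|v_k|$ converging weakly to that of a variable $V$ with $\mathbb EV^2=1$ and $\rho^*=\mathbb EV<1$. The initial weights are independent of the data, and we assume only that $\mathbb E\|w_0\|_1/K$ is bounded.

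Say that training *settles in* $[a,b]$ if for every $\varepsilon>0$ there is a $T_0$ such that, for every $T_1$ and all large $K$,

$$\mathbb P\big(a-\varepsilon\le\rho_t\le b+\varepsilon\ \text{ for all }T_0K\le t\le T_1K\big)\ge1-\varepsilon.$$

Here the dimension tends to infinity before the time, whereas in Theorem 2 it is fixed.

**Theorem 4.** *Consider the standard method without weight clipping, and fix $\eta>0$.*

*(a) With the rates $\eta_t=\eta\,\kappa(\rho_t)/\nu^2(\rho_t)$, training settles at the single point $c(V)$, for every $V$.*

*(b) With the constant rate $\eta$ and $V=V_D$, training settles in an interval on which $\mathrm{err}=(1+o(1))\sqrt{\mathrm{OPT}/(\sqrt2\pi)}$ as $D\to0$.*

The rates in (a) depend on the current accuracy and serve only to show sharpness. Part (b) concerns plain stochastic gradient descent.

Training always settles in $[-\rho^*,\rho^*]$, and settling is preserved by finite intersections and decreasing limits of intervals. So there is a smallest settling interval $I=[c_-,c_+]$. The next lemma, proved in the Appendix, bounds $I$ in terms of itself.

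**Lemma 2.** *Let $\eta_t=\eta(\rho_t)$ for a continuous positive function on $[-1,1]$, and put $\theta=\kappa/(\eta\nu^2)$. For real $x$ define*

$$l(x)=\max_{\rho\in I}\theta(\rho)(\rho-x)^+,\qquad r(x)=\min_{\rho\in I}\theta(\rho)(\rho+x).$$

*Let $Q(x)=l(x)/(l(x)+r(x))$ if $r(x)>0$, and $Q(x)=1$ otherwise. Then*

$$c_-\ge\rho^*-2\,\mathbb E[VQ(V)],\qquad c_+\le\rho^*-2\,\mathbb E[V(1-Q(-V))].$$

**Proof of Theorem 4.** (a) Here $\theta$ is constant. We first show that $c_->0$. Write $m=\rho^*$, and suppose $n=-c_-\ge0$. Since $I\subset[-m,m]$, we have $Q(x)=0$ for $x>m$. As $V$ is not constant, Lemma 2 gives

$$-n\ge m-2\,\mathbb E[V;V\le m]>-m,$$

so $n<m$. Moreover $xQ(x)\le n$ on $[0,n]$, and $xQ(x)\le x(m-x)/(m-n)$ on $(n,m]$. If $n\ge m/2$, both bounds are at most $n$, so $-n\ge m-2n$, contradicting $n<m$. If $n<m/2$, both bounds are below $m/2$, so $c_->0$, again a contradiction.

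Thus $c_->0$, and for $x\ge0$,

$$Q(x)=\frac{(c_+-x)^+}{c_++c_-},\qquad 1-Q(-x)=\frac{(c_--x)^+}{c_++c_-}.$$

Put $G(x)=\mathbb E[V(x-V)^+]$. Subtracting the two bounds of Lemma 2 gives

$$\int_{c_-}^{c_+}x\,dx\le G(c_+)-G(c_-)=\int_{c_-}^{c_+}\mathbb E[V;V<x]\,dx.$$

Since $\mathbb E[V;V<x]<x$, this forces $c_-=c_+$. The common value satisfies $c=\rho^*-G(c)/c$, which is (5).

(b) Let $x_1<\rho^*<x_2$ be the two values of $V_D$. Then $Q(x_2)=0$ and $Q(-x_2)=1$, so

$$\rho^*-c_-\le2p_Dx_1Q(x_1),\qquad \rho^*-c_+\ge2p_Dx_1(1-Q(-x_1)).$$

As $D\to0$ we have $p_Dx_1\to1/3$, $\rho^*=1-O(D^2)$ and $\rho^*-x_1=(4/3+o(1))D$.

The bound $Q\le1$ gives $c_-\ge1/3-o(1)$. By Lemma 1, $r(x_1)$ is then bounded away from zero, while $l(x_1)=O(D)$. Hence $c_-=1-O(D)$, and $\theta=(1+o(1))\theta(1)$ on $I$. It follows that

$$Q(x_1)=\tfrac12(c_+-x_1)^++o(D),\qquad 1-Q(-x_1)=\tfrac12(c_--x_1)^++o(D).$$

Write $c_\pm=\rho^*-a_\pm D$, so that $0\le a_+\le a_-$. We obtain

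$$a_-\le\tfrac13\big(\tfrac43-a_+\big)^++o(1),\qquad a_+\ge\tfrac13\big(\tfrac43-a_-\big)^+-o(1).$$

Subtracting gives $a_--a_+=o(1)$, and then $a_\pm\to1/3$. So $1-c_\pm=(1+o(1))(1-c_D)$, and (11) finishes the proof. ∎

## 5 Examples

Table 1 evaluates the ceiling for several teachers. For a teacher with Gaussian entries, integration by parts turns (5) into $c^2=\mathbb P(|N(0,1)|<c)$. This gives $c\approx0.732$, against $\rho^*=\sqrt{2/\pi}\approx0.798$.

| Teacher | $V_{1/100}$ | $V_{1/30}$ | $V_{1/10}$ | $V_{1/2}$ | Gaussian |
|---|---|---|---|---|---|
| Best binary weights | 0.3 | 1.0 | 3.0 | 16.2 | 20.6 |
| Ceiling with BatchNorm | 2.6 | 4.8 | 8.5 | 22.3 | 23.9 |

**Table 1.** Error in percent, computed from (5) and (10). These are not simulation results.

To isolate the component responsible, we keep the centering and fix the scale: $z_b=\alpha(s_b-\hat\mu)$. The choices $\alpha=1$ and $\alpha=1/\sqrt3$ are the two tested by Sari et al. (2019).

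**Theorem 5.** *Use a fixed scale $\alpha>0$, a batch size $B\ge2$, the clipped estimator and the linear loss $\ell(m)=-m$. There is an $\omega_0<1$, depending only on $\alpha$ and $B$, with the following property. If $\min_k|v_k|>\omega_0$, then for every $w_0$ and all bounded positive rates with infinite sum, (1) almost surely gives $u_t=\operatorname{sign}(v)$ for all large $t$.*

**Proof of Theorem 5.** Now

$$g=\frac{\alpha}{\sqrt K}\sum_b(x_b-\bar x)\,y_b\,\mathbf 1(|z_b|\le1),$$

where $\bar x$ is the batch mean. The vector $x'=(x_1-\bar x)/\sqrt{1-1/B}$ is standard Gaussian and independent of $\bar x$. Put $S=\langle u,x'\rangle/\sqrt K$ and $R=\langle v,x'\rangle/\sqrt K$. Averaging over $\bar x$ replaces $y_1$ by $F(R)=\operatorname{erf}\big(R\sqrt{(B-1)/2}\big)$, which is odd and strictly increasing.

Let $a=1/(\alpha\sqrt{1-1/B})$, and let $\varphi$ be the normal density. By Gaussian integration by parts, $\mathbb E_tg$ is a fixed positive multiple of

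$$\sqrt K\,\mathbb E\big[x'F(R);|S|\le a\big]=Av-A'u,$$

where $A=\mathbb E[F'(R);|S|\le a]$ and $A'=2\varphi(a)\,\mathbb E[F(R)\mid S=a]$.

Both coefficients are continuous functions of $\rho\in[-1,1]$. Moreover $A>0$, and $A'$ has the sign of $\rho$. Taking the inner product with $u$ gives $A\rho-A'=\mathbb E[SF(R);|S|\le a]$, which also has the sign of $\rho$. Hence $|A'/A|<1$ throughout $[-1,1]$. Let $\omega_0$ be its maximum.

If $|v_k|>\omega_0$, then $\operatorname{sign}(v_k)\,\mathbb E_tg_{tk}$ is bounded below by a positive constant. The martingale part of $w_T$ is $o(\sum_{t<T}\eta_t)$, as in Theorem 2. So $\operatorname{sign}(v_k)\,w_{Tk}\to\infty$. ∎

For small $D$, both values of $V_D$ exceed $\omega_0$. With the same data, loss and estimator, the fixed scale then reaches OPT exactly, while BatchNorm has error of order $\sqrt{\mathrm{OPT}}$ at best. We do not claim that a fixed scale wins for every loss. With a fixed scale one can choose a loss that succeeds, and with BatchNorm no admissible choice does.

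## 6 Conclusion

The irrelevance of the initial variance extends to the end of training in our model, but the equivalence between BatchNorm and a constant scale does not. Differentiating through the batch variance removes the part of the gradient that can hold binary weights in place, and the worst-case error rises from OPT to order $\sqrt{\mathrm{OPT}}$.

Theorem 1 holds in every architecture. The accuracy bounds concern one neuron with Gaussian inputs, and do not cover Adam, early stopping or summable learning rates. They therefore do not conflict with the CIFAR-10 experiments of Sari et al. (2019), in which BatchNorm performs best. Whether the loss compounds with depth remains open.

## Appendix

**Proof of Lemma 1.** Here $q_b=y_b\,|\ell'(y_b\operatorname{sign}\hat s_b)|\,\mathbf 1(|\hat s_b|\le1)$, so $\|\delta\|\le C/\hat\sigma$. Since $B\hat\sigma^2\sim\chi^2_{B-1}$ and $B\ge7$, the fifth moment is bounded.

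Writing $y=\operatorname{sign}(\rho s+\sqrt{1-\rho^2}\,\xi)$, dominated convergence shows that $\nu$ is continuous on $[-1,1]$. The entries of $q$ take at most five values, so two of them coincide. The entries of $\hat s$ are almost surely distinct, so $\Pi q=0$ would force $q$ to be constant. But the $\hat s_b^2$ average to 1, so $q$ almost surely has both zero and nonzero entries. Hence $\nu>0$.

Given $s$, the variable $q_b$ is a step function of $\xi_b$. It jumps by $J\,\mathbf 1(|\hat s_b|\le1)$ at $-\rho s_b/\sqrt{1-\rho^2}$, where $J=|\ell'(1)|+|\ell'(-1)|$. Therefore

$$\mathbb E[\langle\xi,\delta\rangle\mid s]=\frac J{\hat\sigma}\sum_b\Pi_{bb}\,\mathbf 1(|\hat s_b|\le1)\,\varphi\Big(\frac{\rho s_b}{\sqrt{1-\rho^2}}\Big).$$

Absorbing the last factor into the density of $s_b$ gives

$$\kappa(\rho)=\frac{JB}{\sqrt{2\pi}}\,\mathbb E'\big[\Pi_{11}\,\mathbf 1(|\hat s_1|\le1)/\hat\sigma\big],$$

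where under $\mathbb E'$ the variance of $s_1$ is changed to $1-\rho^2$. For every $\rho\in[-1,1]$, the event $|\hat s_1|\le1$ has positive probability and a null boundary, and $\Pi_{11}\ge1-2/B$ on it. Also $B\hat\sigma^2$ dominates the $\chi^2_{B-2}$ variable formed from $s_2,\dots,s_B$. So $\kappa$ is positive and, by dominated convergence, continuous. ∎

**Proof of Lemma 2.** Assume $v_k\ge0$. Then $\rho_t=K^{-1}\sum_kv_k-2N_t$, where $N_t=K^{-1}\sum_kv_k\mathbf 1(u_{tk}=-1)$. We bound $N_t$ asymptotically by $\mathbb E[VQ(V)]$, which gives the first inequality by minimality of $I$. For the second, note that $-w_k$ has the drift (4) with $(-v_k,-u_k)$ in place of $(v_k,u_k)$. The same argument then bounds $K^{-1}\sum_kv_k\mathbf 1(u_{tk}=1)$ by $\mathbb E[VQ(-V)]$.

*A comparison diffusion.* For $h>0$, let $I_h$ be the closed $h$-neighbourhood of $I$ in $[-1,1]$. Define $r_h$ and $l_h$ like $r$ and $l$ with $I_h$ in place of $I$, and add $h$ to $l_h$. Let $\chi$ be smooth and nondecreasing, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. With $m=\min\{r_h(x),-l_h(x)\}$, put

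$$b_x(w)=m+(r_h(x)-m)\chi(-w/h)-(l_h(x)+m)\chi(w/h).$$

For either value of $\operatorname{sign}(0)$,

$$b_x(w)\le\theta(\rho)(x-\rho\operatorname{sign}w)\qquad\text{for all }\rho\in I_h. \tag{12}$$

Let $Y$ be the diffusion with drift $b_x$ and unit variance, started at $w$. Put $\psi_x(\tau,w)=\mathbb E[1-\chi(Y_\tau/h)]$, so that $\psi_x(0,w)\ge\mathbf 1(w\le0)$. We use three standard facts about one-dimensional diffusions whose drift is bounded together with all its derivatives.

- Solutions are monotone in the starting point and continuous in the drift. So $\psi_x$ is nonincreasing in $w$ and continuous in $x$.
- The backward equation $\partial_\tau\psi=b_x\psi'+\frac12\psi''$ holds. All derivatives in $(\tau,w)$ are bounded, uniformly for bounded $x$ and $\tau$.
- If $\exp(2\int_0^wb_x)$ is integrable, then $Y_\tau$ converges in law to the density proportional to it.

The last condition holds when $r_h(x)>0$. Let $Q_h(x)=\lim_{\tau\to\infty}\psi_x(\tau,w)$ in that case, and $Q_h(x)=1$ otherwise. Outside $[-h,h]$, the invariant density decays at rate $2r_h$ on the left and $2l_h$ on the right. Hence $\limsup_{h\to0}Q_h(x)\le Q(x)$.

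*Choice of constants.* Fix $\varepsilon>0$. Choose $h\le\varepsilon$ with $\mathbb E[VQ_h(V)]\le\mathbb E[VQ(V)]+\varepsilon$. Take $T_0$ from the definition of settling in $I$ with tolerance $h$, and put $t_0=\lceil T_0K\rceil$.

By (3) and (4), $\mathbb E\|w_{t_0}\|_1/K$ is bounded in $K$. Since $\|v\|^2=K$, the Markov and Cauchy–Schwarz inequalities give an $R$ with the following property. With probability at least $1-\varepsilon$, the coordinates with $v_k>R$ or $w_{t_0k}<-R$ contribute at most $\varepsilon$ to $K^{-1}\sum_kv_k$. Finally, choose $\tau^*$ so that

$$\mathbb E[V\psi_V(\tau,-R)]\le\mathbb E[VQ(V)]+2\varepsilon\qquad\text{for all }\tau\ge\tau^*.$$

*An approximate supermartingale.* Put $a_t=\eta_t^2\nu^2(\rho_t)/K$, which lies between two positive multiples of $1/K$, and $\tau_t=\sum_{t_0\le j<t}a_j$. Fix $\tau\ge\tau^*$. While $\tau_t\le\tau$, define

$$\Phi_t=\frac1K\sum_{k:\,v_k\le R}v_k\,\psi_{v_k}(\tau-\tau_t,w_{tk}).$$

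For these coordinates $e_k^2=O(1/K)$ and $P_{kk}=1-O(1/K)$. By (3), (4) and Lemma 1, the step $\Delta=w_{t+1}-w_t$ satisfies

$$\mathbb E_t\Delta_k=a_t\theta(\rho_t)(v_k-\rho_tu_{tk}),\qquad \mathbb E_t\Delta_k^2=a_t+O(K^{-2}),$$

$$\mathbb E_t\Delta_k^4=O(K^{-2}),\qquad \|\mathbb E_t\Delta\Delta^\top\|_{\mathrm{op}}=O(K^{-1}).$$

Taylor's formula and the backward equation give

$$\mathbb E_t\Phi_{t+1}-\Phi_t=\frac{a_t}K\sum_{v_k\le R}v_k\,\psi'_{v_k}\big[\theta(\rho_t)(v_k-\rho_tu_{tk})-b_{v_k}(w_{tk})\big]+O(K^{-3/2}).$$

When $\rho_t\in I_h$ the sum is nonpositive, by (12) and $\psi'\le0$.

The increment $\Phi_{t+1}-\Phi_t$ is the inner product of $\Delta$ with a vector of squared norm $O(1/K)$, plus a remainder $O\big(K^{-1}(1+\sum_{v_k\le R}\Delta_k^2)\big)$. Its conditional second moment is therefore $O(K^{-2})$. There are $O(K)$ steps. By Doob's inequality, outside an event of probability $o(1)$, we have $\Phi_t\le\Phi_{t_0}+\varepsilon$ as long as $\rho$ stays in $I_h$.

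*Conclusion.* On the event that defines $R$, monotonicity of $\psi$ and convergence of the teacher law give

$$\Phi_{t_0}\le\mathbb E[VQ(V)]+3\varepsilon+o(1).$$

Also $N_t\le\Phi_t+2\varepsilon$ whenever $0\le\tau-\tau_t\le\varepsilon'$, for some $\varepsilon'>0$ independent of $K$ and $\tau$.

Choose $T_0'$ so that $\tau_t\ge\tau^*$ for all $t\ge T_0'K$. For any $T_1$, a fixed finite set of values of $\tau$ covers all steps in $[T_0'K,T_1K]$. Thus, with probability at least $1-2\varepsilon-o(1)$,

$$N_t\le\mathbb E[VQ(V)]+6\varepsilon+o(1)$$

throughout that window. Since $\varepsilon$ was arbitrary, the lemma follows. ∎
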